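\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Partitional Models of Unawareness from Truth Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fritz and Lederman axiomatize the propositional logic of knowledge and awareness on partitional models, and show that it is decidable. Their proof goes through a canonical neighborhood model and a filtration of it. We prove the same theorem, for any set of agents, from an ordinary truth table. The rows of the table serve as the states of a partitional model, and a single lemma shows that wherever the model disagrees with a row, the calculus refutes that row. Deleting refuted rows yields completeness and an exponential-time decision procedure together. The proof uses no maximal consistent sets, no filtration and no earlier result of modal logic.
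\end{abstract}

\section{Introduction}

Fritz and Lederman \cite{FL}, whom we call ``FL'', defend standard state space models of unawareness against the impossibility result of Dekel, Lipman and Rustichini \cite{DLR}. Their positive proposal is the class of \emph{partitional models}, in which an agent is aware of an event when it is a union of cells of her current partition. Their main theorem about this class \cite[Theorem~4]{FL} gives a complete axiomatization of its logic and states that the logic is decidable. Section~2 recalls the theorem and FL's proof, the only one we know of. That proof is brief because it draws on the general theory of canonical models and filtrations for non-normal modal logics.

None of this theory is needed. In section~3 we write down the truth table of a formula, treating ascriptions of knowledge and awareness as if they were proposition letters. After the rows in which something false is known are removed, the remaining rows form a partitional model. This model may disagree with the table, but only by crediting an agent with knowledge or awareness which the row denies her. In that case we derive an implication which is false in the row, and so delete it. When no disagreement is left, either the formula follows tautologically from what has been derived, or the table is a countermodel. The strategy of eliminating states is due to Pratt \cite{Pratt}. What we add is the observation that for partitional models it reduces the whole theorem to one short lemma.

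Section~4, which is independent of that argument, obtains both of FL's non-triviality theorems from a single three-state model. Section~5 takes stock.

\section{FL's Completeness Theorem}

\subsection{Partitional Models}

Fix any set $I$ of agents. Formulas are built from proposition letters by $\neg$, $\wedge$ and, for each $i\in I$, the operators $K_i$ (knowledge) and $A_i$ (awareness). The other connectives are abbreviations, and $\top$ abbreviates a tautology. The empty conjunction is $\top$ and the empty disjunction is $\neg\top$.

\begin{definition}[FL]
A \emph{partitional model} $M=\langle\Omega,R^i,\approx^i\rangle_{i\in I}$ consists of a set $\Omega$ of states together with, for each agent $i$, a reflexive and transitive relation $R^i$ on $\Omega$ and a family $(\approx^i_\sigma)_{\sigma\in\Omega}$ of equivalence relations on $\Omega$.
\end{definition}

Sets of states are called \emph{events}, and equivalence classes are called \emph{cells}. For an event $E$, write $-E$ for $\Omega\setminus E$, and let
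\begin{itemize}
\item[] $k^i(E)=\{\sigma\in\Omega:\tau\in E\text{ whenever }R^i\sigma\tau\}$,
\item[] $a^i(E)=\{\sigma\in\Omega:E\text{ is a union of cells of }\approx^i_\sigma\}$.
\end{itemize}
A valuation $v$ assigns an event to each proposition letter. It extends to all formulas by the clauses
\begin{itemize}
\item[] $\sem{p}=v(p)$, \quad $\sem{\neg\varphi}=-\sem{\varphi}$, \quad $\sem{\varphi\wedge\psi}=\sem{\varphi}\cap\sem{\psi}$,
\item[] $\sem{K_i\varphi}=k^i(\sem{\varphi})$, \quad $\sem{A_i\varphi}=a^i(\sem{\varphi})$.
\end{itemize}
A formula $\varphi$ is \emph{valid in} a state if that state belongs to $\sem{\varphi}$ under every valuation, and \emph{valid on} $M$ if it is valid in all states of $M$.

\subsection{FL on the Logic of Partitional Models}

We write $\vdash\varphi$ when $\varphi$ is derivable in FL's calculus, whose axiom schemas and rules are these:
\begin{itemize}\setlength{\itemsep}{0pt}
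\item[] PL: all substitution instances of propositional tautologies
\item[] K-K: $K_i(\varphi\to\psi)\to(K_i\varphi\to K_i\psi)$
\item[] K-T: $K_i\varphi\to\varphi$
\item[] K-4: $K_i\varphi\to K_iK_i\varphi$
\item[] A-Neg: $A_i\varphi\to A_i\neg\varphi$
\item[] A-M: $(A_i\varphi\wedge A_i\psi)\to A_i(\varphi\wedge\psi)$
\item[] A-N: $A_i\top$
\item[] MP: from $\vdash\varphi$ and $\vdash\varphi\to\psi$ infer $\vdash\psi$
\item[] K-RN: from $\vdash\varphi$ infer $\vdash K_i\varphi$
\item[] A-RE: from $\vdash\varphi\leftrightarrow\psi$ infer $\vdash A_i\varphi\leftrightarrow A_i\psi$
\end{itemize}
We use PL and MP tacitly. By A-RE, it makes no difference which tautology $\top$ abbreviates.

\begin{thm}[FL]\label{main}
The derivable formulas are exactly those valid on all partitional models, and it is decidable whether a formula is one of them.
\end{thm}

FL argue as follows \cite[Appendix~B]{FL}. They take the smallest canonical neighborhood model of the calculus, whose states are the maximal consistent sets \cite[chapter~9]{Chellas}. They filtrate it through the Boolean closure of the subformulas of an underivable formula, choosing the filtration so that the relations for knowledge stay transitive. They note that the filtrated neighborhoods for awareness form finite fields of sets, and so come from partitions. Finally, they infer decidability from the finite model property.

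Two neighboring results should be mentioned. The clause for $A_i$ is that of Humberstone's \emph{agreement} operator, restricted to equivalence relations. Humberstone axiomatizes the logic of this operator taken by itself (\cite{Humberstone}; see also \cite[section~2.2]{Fan}). And Holliday \cite{Holliday} proves a representation theorem for algebras satisfying the same principles of awareness, which gives completeness for a different semantics, based on partial states.

\section{A Proof by Truth Tables}

\subsection{Rows as States}

Fix a formula $\varphi$, and take $\top$ to be built from a letter occurring in it. A \emph{column} is a subformula of $\varphi$ which is a proposition letter or has the form $K_i\psi$ or $A_i\psi$. Let $n$ be the number of columns. A \emph{row} is any of the $2^n$ assignments of truth values to the columns. A row gives a truth value to every Boolean combination of columns, and in particular to every subformula of $\varphi$.

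Let $T$ be any finite set of derivable Boolean combinations of columns which contains $K_i\psi\to\psi$ for each column $K_i\psi$. Let $\Omega$ be the set of rows in which all members of $T$ are true. For a Boolean combination $\theta$ of columns, let $|\theta|$ be the set of rows in $\Omega$ in which $\theta$ is true. Then:
\begin{equation}\label{taut}
\text{if }|\theta|=\Omega\text{, then }\vdash\theta.
\end{equation}
For in that case $\bigwedge T\to\theta$ is true in all $2^n$ rows, and so is an instance of PL.

We turn $\Omega$ into a model $M_T$ by setting:
\begin{itemize}
\item[] $R^i\sigma\tau$ iff every column $K_i\chi$ which is true in $\sigma$ is true in $\tau$;
\item[] $\rho\approx^i_\sigma\tau$ iff $\rho$ and $\tau$ agree on $\chi$ for every column $A_i\chi$ which is true in $\sigma$.
\end{itemize}
The first relation is reflexive and transitive, and the second is an equivalence relation. So $M_T$ is a partitional model, whichever $T$ was chosen.\footnote{Neither definition is new. The first is the familiar relation for finite models of S4, and the second is a finite version of the canonical relation for the agreement operator of \cite{Humberstone}.}

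\subsection{Comparing the Model with the Table}

Let $O$ be one of the operators $K_i$ or $A_i$, and let $o$ be the corresponding function $k^i$ or $a^i$ of $M_T$. For a row $\sigma$, let $\sigma^O$ be the conjunction of the columns of the form $O\chi$ which are true in $\sigma$.

\begin{lem}\label{key}
Let $O\psi$ be a column and $\sigma\in\Omega$.
\begin{itemize}
\item[(i)] If $\sigma\in|O\psi|$, then $\sigma\in o(|\psi|)$.
\item[(ii)] If $\sigma\in o(|\psi|)$, then $\vdash\sigma^O\to O\psi$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\sigma^O$ as $O\chi_1\wedge\dots\wedge O\chi_m$, where $m\geq0$.

Suppose first that $O=K_i$. For (i), if $R^i\sigma\tau$ then $K_i\psi$ is true in $\tau$, and so is $\psi$, because $T$ contains $K_i\psi\to\psi$. For (ii), the hypothesis says that $|\sigma^O|\subseteq|\psi|$. So by \eqref{taut},
\[
\vdash K_i\chi_1\to(\dots\to(K_i\chi_m\to\psi)).
\]
Applying K-RN, and then K-K $m$ times, gives
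\[
\vdash K_iK_i\chi_1\to(\dots\to(K_iK_i\chi_m\to K_i\psi)).
\]
By K-4, $\sigma^O$ provably implies each of these antecedents. Hence $\vdash\sigma^O\to K_i\psi$.

Suppose now that $O=A_i$. For (i), $\psi$ is one of the $\chi_j$, so its truth value is constant on each cell of $\approx^i_\sigma$. For (ii), note that each cell is $|\delta|$ for a conjunction $\delta$ which has $\chi_j$ or $\neg\chi_j$ as its $j$th conjunct. By hypothesis $|\psi|$ is a union of cells, so $|\psi|=|\theta|$ for a disjunction $\theta$ of such conjunctions. By \eqref{taut}, $\vdash\theta\leftrightarrow\psi$, and so by A-RE, $\vdash A_i\theta\leftrightarrow A_i\psi$. The formulas $\eta$ with $\vdash\sigma^O\to A_i\eta$ include each $\chi_j$. They include $\top$ by A-N, and they are closed under $\neg$ and $\wedge$ by A-Neg and A-M. So $\theta$ is among them, and $\vdash\sigma^O\to A_i\psi$.
\end{proof}

\subsection{Deleting Rows}

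It remains to apply the lemma until the model and the table agree.\footnote{Elimination of states goes back to \cite{Pratt}; see \cite[section~6.8]{BRV} for an exposition. Emerson and Halpern \cite{EH} prove completeness for a temporal logic by refuting the eliminated states. Related uses of truth tables occur in \cite{Lewis}, for logics without iterated operators in their axioms, and in \cite{Kearns,Graetz,LOPC}, for S4 and other normal logics. Adding a clause to exclude a spurious assignment is also familiar from modal theorem proving \cite{GK}. We use none of the results of these works.}

\begin{proof}[Proof of Theorem~\ref{main}]
The calculus is sound. PL and MP reflect the Boolean clauses of the semantics. K-K and K-RN hold for any relation $R^i$, K-T holds by reflexivity, and K-4 by transitivity. A-N, A-Neg and A-M hold because the unions of cells of a partition include the whole space and are closed under complement and intersection. A-RE holds because $a^i$ is a function on events.

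Now, given $\varphi$, let $T$ start as the set of axioms $K_i\psi\to\psi$ for the columns $K_i\psi$. Repeat the following step as long as possible:
\begin{quote}
Find a column $O\psi$ and a row $\sigma\in o(|\psi|)\setminus|O\psi|$. Add $\sigma^O\to O\psi$ to $T$, and recompute $\Omega$ and $M_T$.
\end{quote}
The added formula is a Boolean combination of columns, and it is derivable by Lemma~\ref{key}(ii). So $T$ continues to meet our requirements. The added formula is also false in $\sigma$, so $\Omega$ shrinks. The process therefore stops after at most $2^n$ steps.

When it stops, $o(|\psi|)\subseteq|O\psi|$ for every column $O\psi$, and by Lemma~\ref{key}(i) these sets are equal. Let $v(p)=|p|$ for the letters $p$ in $\varphi$, and let $v$ be arbitrary elsewhere. Then $\sem{\psi}=|\psi|$ for each subformula $\psi$ of $\varphi$, by induction: the Boolean steps are immediate, and $\sem{O\psi}=o(\sem{\psi})=o(|\psi|)=|O\psi|$.

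If $|\varphi|=\Omega$, then $\vdash\varphi$ by \eqref{taut}. Otherwise $\varphi$ is false in a state of the partitional model $M_T$, so it is not valid, and by soundness not derivable. Thus every valid formula is derivable. And since each step only inspects a finite table, the process decides which case holds.
\end{proof}

The proof also gives explicit bounds. An underivable formula has a countermodel with at most $2^n$ states. Each step tests at most $n2^n$ pairs of a column and a row, and each test runs through at most $4^n$ pairs of rows. The derivations never have to be written out, and agents not mentioned in $\varphi$ can be ignored. So the procedure takes time $2^{O(\ell)}$, where $\ell$ is the length of $\varphi$ written as a string.

\subsection{An Example}

Take a single agent, and let $\varphi$ be $K(A\neg p\to Ap)$. The columns are $p$, $Ap$, $A\neg p$ and $\varphi$ itself. In a row where $A\neg p$ is true and $Ap$ is false, the agent's cells are $|p|$ and $|\neg p|$. The model therefore makes her aware of $|p|$, contrary to the row, and we add $A\neg p\to Ap$ to $T$. In the new model, $|A\neg p\to Ap|$ is the set of all states, so the agent knows it everywhere. The rows in which $\varphi$ is false now disagree with the model about $\varphi$, though they did not before. We add $\top\to\varphi$, and so find that $\varphi$ is derivable.

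\section{Non-Triviality}

FL also show that unawareness is possible when the axioms of \cite{DLR} are imposed only at a distinguished state. For a single agent, with $U$ abbreviating $\neg A$, these axioms are:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[] Plausibility: $Up\to(\neg Kp\wedge\neg K\neg Kp)$
\item[] $\mathit{KU}$-Introspection: $\neg KUp$
\item[] $\mathit{AU}$-Introspection: $Up\to UUp$
\end{itemize}
FL use a three-state model to prove this for standard state space models validating $K\top$ \cite[Theorem~2]{FL}, and a four-state model to prove it for partitional models \cite[Theorem~5]{FL}. If we keep the accessibility relation of the first model and change its awareness function, one model serves both purposes.

\begin{thm}
There is a three-state partitional model, on which $K\top$ is valid, with a state $\alpha$ and an event $E$ such that the three axioms above are valid in $\alpha$ and $\alpha\notin a(E)$.
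\end{thm}

\begin{proof}
Let $\Omega=\{\alpha,\beta,\gamma\}$, and let $R\sigma\tau$ iff $\sigma=\alpha$ or $\sigma=\tau$. Let $\approx_\beta$ be identity, and let $\approx_\alpha$ and $\approx_\gamma$ have the cells $\{\alpha\}$ and $\{\beta,\gamma\}$. As on any partitional model, $K\top$ is valid. Say that an event \emph{splits} if it contains exactly one of $\beta$ and $\gamma$. Then $-a(F)$ is $\{\alpha,\gamma\}$ if $F$ splits, and empty otherwise.

The only event known in $\alpha$ is $\Omega$, and $-a(F)$ is never $\Omega$. This gives $\mathit{KU}$-Introspection. Now suppose $\alpha\notin a(F)$, so that $F$ splits. Then $-a(F)$ splits, which gives $\mathit{AU}$-Introspection. Since $k(F)$ agrees with $F$ on $\beta$ and $\gamma$, $-k(F)$ splits as well. So neither $F$ nor $-k(F)$ is known in $\alpha$, which gives Plausibility. Finally, take $E=\{\beta\}$.
\end{proof}

For several agents, give each of them these same relations.

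\section{Conclusion}

FL reach a finite partitional model by constructing an infinite neighborhood model, collapsing it, and recovering partitions from the result. Starting from a truth table, one has a finite partitional model from the outset. The only modal reasoning required is Lemma~\ref{key}, and the loop which proves completeness is itself the decision procedure. We have not addressed FL's extension of the language by propositional quantifiers, or their conjectured axiomatization for models satisfying the axioms of \cite{DLR} at a distinguished state. The latter constrains all events of a model, whereas our construction controls only those expressed by subformulas of the given formula.

\end{document}
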